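# Inverse source problem in a nonlinear network: where to place the sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of observation nodes identify unknown sources in *every* network built on a given graph. The known dynamics may be nonlinear and time-dependent, provided the couplings are smooth and strictly positive. The initial state is known and the signals are piecewise smooth. We prove that a set identifies $r$ sources in all these networks if and only if it meets every signed front issued from at most $2r$ nodes, a purely combinatorial condition. We then show that on a polyhedral map of Euler genus $\gamma$, one source is identified by at most $\max(3,9\gamma)$ suitably placed sensors, whatever the size of the graph. Linear growth in $\gamma$ is unavoidable. The sufficiency results cover the Kuramoto model with inertia while phase differences across edges stay below $\pi/2$.

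## 1 Introduction

An electrical grid is a network of oscillators coupled through the sines of their phase differences. A faulty generator forces one node with an unknown signal, and the operator must find that node from records taken at a few others. The sensors are installed once, whereas the effective couplings change with the state of the grid.

Caputo, Hamdi and Knippel [2] studied this inverse problem for the linearized model $\ddot X-\Delta X=\lambda(t)S$, where $\Delta$ is the graph Laplacian. They proved that two observation nodes determine the position $S$ and the signal $\lambda$, under spectral assumptions and a rank condition. They also showed that a *joint*, a node whose removal disconnects the graph, can violate the rank condition, and drew from this a guideline for placing sensors. This suggests a question. Which placements work for the nonlinear network itself, whatever its coupling law, and how many sensors do they need?

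Later studies address related problems. Caputo and Hamdi [3] allow damping and several disturbances in the linear model, using observation sets adjacent to every unobserved node. Sun [16] gives an exact test for a fixed linear system forced at one frequency. Moradifam and Waite [12] recover initial data or wave speeds from zero forcing sets, and Reissig et al. [14] characterize observability for all time-varying systems with a given nonzero pattern. Neither of these two works treats unknown sources. Closest to our question, Kahl et al. [8] study sparse inputs of nonlinear networks through disjoint paths to the sensors. Their condition is of a generic nature, and Section 5 shows a network with positive couplings that satisfies it and yet confuses two sources.

Here we give the exact condition for all smooth positive couplings (Theorem 3.1). For one source on a polyhedral map, we show that it can be met with a number of sensors linear in the genus (Theorem 4.3).

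Several ideas come from earlier work. Ranking unknowns by orders of differentiation is classical [13, 15], and our fronts resemble the competitive diffusion of Alon et al. [1]. For a linear planar network with constant weights, the choice of three nodes on a face essentially goes back to Tutte's spring theorem [17], which Kiefer et al. [9] used to distinguish vertices. Lemma 4.4 adapts the nodal domain counts of [4, 6, 7]. Finally, it is known that fixing a number of nodes depending only on the surface destroys all symmetries of a polyhedral map [5, 10]. This is a necessary condition for locating a source.

Section 2 introduces the model and the fronts, and Section 3 establishes identifiability. We place the sensors in Section 4, give examples in Section 5 and conclude in Section 6.

## 2 Mathematical modelling and technical results

Let $G$ be a connected simple graph on a set $V$ of $N\ge2$ nodes, and write $w\sim v$ for adjacency. The state $X=(x_v)_{v\in V}$ satisfies on $[0,T]$

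$$
\ddot x_v=F_v\big(t,x_v,\dot x_v,(x_w)_{w\sim v}\big)+f_v(t),\qquad v\in V, \tag{1}
$$

where $F$, $X(0)$ and $\dot X(0)$ are known. The functions $F_v$ are $C^\infty$ for $t\in[0,T]$, $\dot x_v\in\mathbb R$ and $X$ in a convex open set $\Omega\subset\mathbb R^N$. We call (1) a *positive network* if

$$
\partial F_v/\partial x_w>0\qquad\text{whenever } w\sim v .
$$

One example is the Kuramoto model with inertia,

$$
F_v=\frac1{m_v}\Big(p_v(t)-\alpha_v\dot x_v+\sum_{w\sim v}a_{vw}\sin(x_w-x_v)\Big),\qquad m_v,\ a_{vw}>0,
$$

on $\Omega=\{|x_v-x_w|<\pi/2 \text{ for } v\sim w\}$. Another is the graph wave equation with smooth positive weights $a_{vw}(t)=a_{wv}(t)$,

$$
\ddot X-\Delta(t)X=f,\qquad (\Delta(t)X)_v=\sum_{w\sim v}a_{vw}(t)(x_w-x_v). \tag{2}
$$

For $r\ge1$, a forcing $f$ belongs to the admissible set $\mathcal A_r$ if $[0,T]$ can be cut into finitely many intervals on each of which $f$ is $C^{2N}$ up to the endpoints and vanishes outside a set of at most $r$ nodes. Sources may therefore jump in value and change node. Values at the breakpoints are ignored.

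For a set $O\subset V$ of sensors, the observation operator is

$$
M[f]=\{x_o(t):\ o\in O,\ 0\le t\le T\}.
$$

It is defined when the solution exists on $[0,T]$ and stays in $\Omega$. The inverse problem is to recover $f\in\mathcal A_r$ from $M[f]$.

We now introduce the combinatorial object that governs this problem.

**Definition 2.1.** Let $W\subset V$ be a nonempty set of *reached* nodes, each carrying a time $\tau_v\in\{1,2,\dots\}$ and a sign $\epsilon_v=\pm1$. Put $\tau_v=\infty$ outside $W$. The *parents* of a node $v$ are its reached neighbours of smallest time, and $k_v$ denotes that time. These data form a *front issued from* $Z\subset V$ if every $v\notin Z$ obeys the following rules.

- **(F1)** If $v$ has no parent, it is not reached.
- **(F2)** If $v$ has parents, all of one sign, it is reached with that sign and $\tau_v=k_v+1$.
- **(F3)** If $v$ has parents of both signs, then $k_v<\tau_v\le\infty$.

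Thus signs spread at unit speed. Where opposite signs arrive together they may cancel, for a while or for ever.

**Definition 2.2.** A nonempty set $O$ is *$r$-intercepting* if it contains a reached node of every front issued from at most $2r$ nodes.

The next lemma links fronts to the dynamics.

**Lemma 2.3.** *Suppose that $O\neq\emptyset$ meets every front issued from $Z$, and let $\mu\ge1$. There is a constant $C=C(G,\mu)$ with the following property. Let $u\in C^{2N}$ satisfy, on some interval,*

$$
\ddot u_v=\sum_{w\sim v}a_{vw}(t)u_w+b_v(t)\dot u_v+c_v(t)u_v\qquad\text{for } v\notin Z, \tag{3}
$$

*where $a_{vw}\ge1/\mu$ and all coefficients have $C^{2N-2}$ norm at most $\mu$. Then at every time*

$$
|\ddot u|\le C\Big(|u|+|\dot u|+\sum_{o\in O}\sum_{j=0}^{2N}|u_o^{(j)}|\Big). \tag{4}
$$

**Proof.** Suppose not. After rescaling $u$, we obtain a sequence of systems, solutions and times along which the bracket in (4) is bounded and $|\ddot u|\to\infty$. Pass to a subsequence along which each number $u_v^{(j)}$, $j\le 2N$, is bounded or tends to $\pm\infty$.

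Let $d_v$ be the least $j\le2N$ for which $u_v^{(j)}$ is unbounded, and let $\epsilon_v$ be the sign of its limit. Put $d_v=\infty$ if there is no such $j$. Then $\min_v d_v=2$, and $d_o=\infty$ on $O$.

Set $\tau_v=\lceil d_v/2\rceil$. The value $1$ is taken and at most $N-1$ times are finite, so some $k\in\{2,\dots,N\}$ is not taken. We show that $W=\{v:\tau_v<k\}$, with these times and signs, is a front issued from $Z$.

Fix $v\notin Z$ and let $j=\min_{w\sim v}d_w$. Differentiating (3) and using induction on $i$ gives

$$
u_v^{(i+2)}=\sum_{w\sim v}a_{vw}u_w^{(i)}+O(1)\qquad\text{for } 0\le i\le\min(j,2N-2). \tag{5}
$$

Indeed, the other terms of Leibniz's formula involve derivatives of $u_w$ of order less than $j$, and derivatives of $u_v$ of order at most $i+1$. The latter are bounded by the previous steps. It follows that $d_v\ge j+2$, which gives (F1) and (F3).

Suppose now that $v$ has parents, all of sign $\epsilon$. Then $j\le2k-2\le2N-2$, and every neighbour with $d_w=j$ is a parent. Since $a_{vw}\ge1/\mu$, equation (5) with $i=j$ shows that $\epsilon\,u_v^{(j+2)}\to+\infty$. Hence $\epsilon_v=\epsilon$ and $\tau_v=k_v+1\le k$. The value $k$ is not taken, so $v\in W$. This is (F2).

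This front avoids $O$, a contradiction. ■

## 3 Identifiability

**Theorem 3.1.** *Let $r\ge1$, $T>0$ and $\emptyset\ne O\subset V$. The following are equivalent.*

1. *The set $O$ is $r$-intercepting.*
2. *For every positive network on $G$ and every initial state, $M$ is injective on its domain in $\mathcal A_r$.*
3. *For every network of the form (2), $M$ is injective on $\mathcal A_r$.*

*When these hold, any two forcings in that domain, with states $X$ and $\tilde X$, satisfy*

$$
\sup|f-\tilde f|\le C\sum_{o\in O}\sum_{j=0}^{2N}\sup\big|x_o^{(j)}-\tilde x_o^{(j)}\big|, \tag{6}
$$

*the suprema being taken away from the breakpoints. The constant depends only on $G$, $F$, $T$, a compact subset of $\Omega$ containing both trajectories, and a bound on their derivatives up to order $2N$.*

Statement 3 is a special case of statement 2. We prove the two other implications in turn.

### 3.1 Uniqueness and stability

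**Proof that 1 implies 2 and (6).** Let $u=X-\tilde X$. On each interval of a common subdivision, $f-\tilde f$ vanishes outside a set $Z$ of at most $2r$ nodes. Since $\Omega$ is convex, $u$ satisfies (3) with

$$
a_{vw}(t)=\int_0^1\frac{\partial F_v}{\partial x_w}\big(t,\tilde X+su,\dot{\tilde x}_v+s\dot u_v\big)\,ds>0,
$$

and with similar formulas for $b_v$ and $c_v$. Lemma 2.3 applies on all the intervals with one value of $\mu$, determined by the quantities listed in the theorem.

The pair $(u,\dot u)$ is continuous on $[0,T]$ and vanishes at $0$. By (4) and Gronwall's inequality, $u$, $\dot u$ and then $\ddot u$ are bounded by a multiple of the right side of (6). Finally, for every $v$, the difference $f_v-\tilde f_v$ equals the left side of (3) minus its right side. This gives (6), and hence injectivity. ■

**Remark 3.2.** For constant weights in (2), uniqueness extends to fixed sources with signals in $L^2(0,T)$, as in [2]. Extend $u$ by zero to $t<0$, convolve it with smooth kernels supported in $(0,\delta)$, and let $\delta\to0$. No assumption on the spectrum of $\Delta$ is needed.

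### 3.2 Construction of indistinguishable sources

**Proof that 3 implies 1.** Suppose that a front issued from $Z$, with $|Z|\le2r$, avoids $O$. Put $\theta=t/(2T)\in[0,\frac12]$ and

$$
u_v=\epsilon_v\theta^{2\tau_v}\ \text{ for } v\in W,\qquad u_v=0\ \text{ otherwise}.
$$

We construct weights for which $\ddot u-\Delta(t)u$ vanishes outside $Z$.

Assign to each $v\notin Z$ the edges joining it to its parents. Its parents are strictly earlier than $v$, so no edge is assigned twice. Give weight $1$ to the unassigned edges. Then treat the nodes $v\notin Z$ in order of decreasing time, beginning with the unreached ones. When $v$ is treated, its edges to non-parents already have their weights.

If $v$ has no parent, its equation reads $0=0$. Otherwise we divide its equation by $\theta^{2k_v}$ and obtain

$$
\sum_{w\text{ parent}}a_{vw}\beta_w=\rho, \tag{7}
$$

where

$$
\beta_w=\epsilon_w-\theta^{-2k_v}u_v,\qquad
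\rho=\theta^{-2k_v}\Big(\ddot u_v+\sum_{\substack{w\sim v\\ \text{not a parent}}}a_{vw}(u_v-u_w)\Big).
$$

The node $v$ and its non-parent neighbours have times at least $k_v+1$. Hence $\beta_w$ and $\rho$ are smooth on $[0,T]$, and $\epsilon_w\beta_w\ge3/4$.

Suppose that $v$ has $n_+\ge1$ positive and $n_-\ge1$ negative parents. Choose a constant $A>\max|\rho|$. Then (7) is solved by $a_{vw}=(A+\rho)/(n_+\beta_w)$ for the positive parents and $a_{vw}=-A/(n_-\beta_w)$ for the negative ones.

Suppose instead that its $n$ parents have the same sign. By (F2), this sign is $\epsilon_v$ and $\tau_v=k_v+1$. Then $\epsilon_v\theta^{-2k_v}\ddot u_v$ is a positive constant, and $|u_w|\le|u_v|$ for every non-parent neighbour. Therefore $\epsilon_v\rho>0$, and we take $a_{vw}=\rho/(n\beta_w)$.

All these weights are smooth and positive. The function $\ddot u-\Delta(t)u$ is supported in $Z$. It is nonzero, because $u\ne0$ and $u(0)=\dot u(0)=0$. Split it as $f-\tilde f$ with $f,\tilde f\in\mathcal A_r$. The corresponding states differ by $u$, which vanishes on $O$, so $M[f]=M[\tilde f]$. ■

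## 4 Placement of the observation nodes

From now on we consider one source, so $r=1$.

### 4.1 Joints and twins

**Definition 4.1.** A *twin pair* consists of two disjoint nonempty sets $P,Q\subset V$, each inducing a connected subgraph, such that a node outside $P\cup Q$ is adjacent to $P$ if and only if it is adjacent to $Q$.

In the absence of joints, every failure of identification comes from such a pair.

**Lemma 4.2.** *Let $G$ have no joint. If a front issued from $Z$, with $|Z|\le2$, leaves at least two nodes unreached, then $Z\subset W$, and its positive and negative nodes form a twin pair. Consequently, a set of at least two nodes that meets $P\cup Q$ for every twin pair is $1$-intercepting.*

**Proof.** A reached node outside $Z$ has an earlier parent of its own sign. Hence each connected component of the positive nodes, or of the negative nodes, contains a node of $Z$. Moreover, an unreached node outside $Z$ that is adjacent to $W$ has parents of both signs.

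If only one sign occurred, all unreached neighbours of $W$ would lie in $Z\setminus W$, which has at most one element. Since two nodes are unreached, that element would be a joint. So both signs occur and $Z$ consists of one node of each sign. The two facts above now show that we have a twin pair. ■

### 4.2 Networks drawn on a surface

Let $\Sigma$ be a closed connected surface of Euler genus $\gamma=2-\chi(\Sigma)$, where $\chi$ is the Euler characteristic. A simple graph embedded in $\Sigma$ is a *polyhedral map* if each face is a disc bounded by a cycle, and two distinct faces meet in at most one node or one edge. Such a graph is 3-connected [11]. Examples are the 3-connected planar graphs and the simplicial triangulations of any surface.

**Theorem 4.3.** *Every polyhedral map of Euler genus $\gamma$ has a $1$-intercepting set of at most $\max(3,9\gamma)$ nodes. This one set identifies every $f\in\mathcal A_1$ in every positive network on the map, as long as the state stays in $\Omega$. On the sphere, any three nodes of a face will do.*

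We attach a region of $\Sigma$ to each twin pair, and show that there is room for only a few such regions.

Regard each face as a regular polygon. Given a twin pair, call the nodes outside $P\cup Q$ *quiet*. In each face with at least three quiet nodes take their convex hull, and let $D$ be the union of these hulls. The *region* $R$ of the pair is the closure of $\Sigma\setminus D$.

The interior of $R$ is $\Sigma\setminus D$. The region is a union of convex *cells*, namely the faces with at most two quiet nodes and the pieces that the hulls cut off from the other faces. Each cell has a corner in $P\cup Q$. The frontier $\partial R$ is a graph made of edges of $G$ and diagonals of faces. It is simple, because in a polyhedral map two nodes are joined by at most one edge or diagonal.

Split $V$ into the set $I$ of nodes interior to $R$, the set $B$ of nodes on $\partial R$, and the set $J$ of nodes outside $R$. We have $P\cup Q\subset I$, and every edge with an end in $P\cup Q$ lies in $R$. A quiet node with only quiet neighbours is interior to $D$, and its neighbours lie in $D$. It follows that:

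- **(a)** every quiet node of $I\cup B$ is adjacent to both $P$ and $Q$;
- **(b)** no edge joins $I$ to $J$;
- **(c)** each component of the subgraph induced by $I$ contains $P$ or $Q$.

Also, $R$ is connected, since $P$ and $Q$ are adjacent or have a common neighbour.

**Lemma 4.4.** *If $\partial R$ has $n>0$ edges, then*

$$
\chi(R)+n/2\le2. \tag{8}
$$

**Proof.** Thicken $R$ slightly to a surface with $c$ boundary circles, and cap each circle with a disc. The resulting closed surface has Euler characteristic $\chi(R)+c$. The circles follow closed walks in $\partial R$, which together use each edge once. Place a hub in each cap and join it to the successive nodes of its walk. This draws $n$ spokes.

Contract spanning trees of $P$ and $Q$ to two vertices. Using (a), keep one edge from each node of $B$ to each of these two vertices. With the hubs and spokes, we get an embedded connected bipartite multigraph with $|B|+2+c$ vertices and $2|B|+n$ edges.

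Only spokes can be parallel, and consecutive spokes at a hub end at distinct nodes. So every face has length at least four, and there are at most half as many faces as edges. Euler's inequality gives

$$
\chi(R)+c\le(|B|+2+c)-\tfrac12(2|B|+n),
$$

which is (8). ■

**Lemma 4.5.** *Let $H$ be a simple graph embedded in a closed connected surface of Euler genus $\gamma$. Let $R_1,\dots,R_\nu$ be closures of unions of faces of $H$, with disjoint interiors. Suppose that each has a nonempty frontier and satisfies (8). If the frontiers have $b$ distinct vertices in all, then*

$$
b+2\nu\le9\gamma.
$$

**Proof.** The proof is given in the appendix.

**Proof of Theorem 4.3.** By Lemma 4.2 it suffices to meet every twin pair. If every twin pair has region $\Sigma$, then no face ever has three quiet nodes, and any three nodes of a face suffice.

Otherwise, consider the regions that are minimal for inclusion. Choose among them a maximal family $R_1,\dots,R_\nu$ with disjoint interiors. Let $R_i$ come from the pair $(P_i,Q_i)$, with associated sets $D_i,I_i,B_i,J_i$. Two frontier diagonals cannot cross, since the interiors would then overlap. So the frontiers form a simple embedded graph and Lemma 4.5 applies. As $\nu\ge1$, this case does not occur on the sphere.

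For each $i$, put in $O$:

- all the nodes of $B_i$;
- a node $w_i\in P_i\cup Q_i$ lying on a common face with two nodes of $B_i$, which we find in any cell of $R_i$ bordering a frontier edge;
- one node of whichever of $P_i$, $Q_i$ does not contain $w_i$.

Then $2\le|O|\le b+2\nu\le9\gamma$.

Suppose that a twin pair $(P,Q)$, with sets $R$ and $D$, avoids $O$. The region $R$ contains a minimal region. By maximality of the family, the interior of $R$ therefore meets the interior of some $R_i$. The connected sets $P$ and $Q$ avoid $B_i$, so by (b) each lies in $I_i$ or in $J_i$. There are three cases.

1. *Both lie in $J_i$.* All corners of all cells of $R_i$ are then quiet for $(P,Q)$. Hence $R_i\subset D$, contrary to the choice of $i$.
2. *Both lie in $I_i$.* All nodes of $D_i$ are quiet for $(P,Q)$, so $D_i\subset D$. The node $w_i$ and two other nodes of one of its faces are also quiet, so $w_i\in D\setminus D_i$. Hence $R\subsetneq R_i$, contrary to minimality.
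3. *One lies in each, say $P\subset I_i$ and $Q\subset J_i$.* A node of $I_i\setminus P$ adjacent to $P$ would be adjacent to $Q$, which (b) forbids. So $P$ is a component of $I_i$. By (c) it contains $P_i$ or $Q_i$, and therefore a sensor.

Each case is contradictory, so $O$ meets every twin pair. ■

### 4.3 Testing a given set

On general graphs, the criterion of Theorem 3.1 has no polynomial-time equivalent unless P = NP.

**Proposition 4.6.** *Deciding whether a given set is $1$-intercepting is coNP-complete.*

**Proof.** Shift the times of a front so that the first is $1$, and discard the nodes reached after the first unused time. The result is a front with times at most $N$. Failure therefore has a short certificate.

For hardness, take a formula in conjunctive normal form with nonempty clauses. We may assume that every variable occurs and that no clause contains two opposite literals. Create nodes $p,q,z$ and one node per literal. Join $z$ to $p$, and join each literal to $p$ and $q$. Add the following sensors:

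- one joined to $p$ and $q$;
- for each variable, one joined to its two literals;
- for each clause, one joined to $z$ and to the literals of the clause.

This graph has no joint.

Given a satisfying assignment, make $p$ positive and $q$ negative at time $1$. At time $2$, make the true literals negative, and make $z$ and the false literals positive. This front is issued from $\{p,q\}$ and avoids the sensors.

Conversely, let a front issued from $Z$, with $|Z|\le2$, avoid the sensors. By Lemma 4.2 no sensor is in $Z$. So $p$ and $q$ have equal times, with opposite signs if reached, and the same holds for opposite literals.

The earliest reached nodes lie in $Z$, so there are at most two of them. They cannot include $z$, since a clause sensor would require a literal, and hence its negation, at the same time. They cannot be two opposite literals, since some clause sensor would have a single parent. Hence they are $p$ and $q$, and $z$ takes the sign of $p$ one step later. Every clause must then contain a literal with the sign of $q$. No two of these literals are opposite, so the formula is satisfiable. ■

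## 5 Examples

### 5.1 A five node graph

The test graph of [2] has edges $14,15,23,24,25,34,45$ and sensors $O=\{1,2\}$. It has no joint, so any two nodes are linked to $O$ by disjoint paths, as required in [8].

*These sensors identify a source in (2) for all constant positive weights.* Let $u$ be the difference of two states with equal records, so that $u_1=u_2=0$. We argue on successive intervals, with $u$ forced only on $Z$, where $|Z|\le2$.

If $Z$ meets $O$, Lemmas 4.2 and 2.3 give $u=0$. Otherwise the equations at nodes 1 and 2 make $u_5$ a nonzero constant multiple of $u_4$, and $u_3$ a constant multiple of $u_4$. A remaining unforced equation is then either $u_4=0$ or a homogeneous differential equation for $u_4$ with zero initial data. Again $u=0$.

*They fail under an arbitrarily small drift of one weight.* The set $O$ is not $1$-intercepting: reach nodes 4 and 5 at time 1 with opposite signs, and node 3 at time 2 with the sign of node 4. Explicitly, for an integer $m\ge4$, give all edges weight $1$ except

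$$
a_{25}(t)=1+\frac{t^2}{m(m-1)+2t^2}.
$$

The function defined by

$$
u_1=u_2=0,\qquad u_3=t^m,\qquad u_4=-u_5=m(m-1)t^{m-2}+2t^m
$$

has zero initial data and satisfies the unforced equations at nodes 1, 2 and 3. So a source at node 4 and a source at node 5 produce identical records. Yet $a_{25}\to1$ in every $C^k[0,T]$ as $m\to\infty$.

*The sensors $\{1,3\}$ work for every positive network.* Suppose that a front issued from at most two nodes avoids them. By Lemma 4.2 the rules apply at nodes 1 and 3, and they force $\tau_5=\tau_4=\tau_2$. These three nodes are then all earliest, so all lie in $Z$, which is impossible.

### 5.2 Lower bounds on surfaces

Take unit weights and zero initial data in (2). If an automorphism of $G$ exchanges two nodes and fixes all others, then one of the two must be observed. Otherwise the same signal emitted at either node gives the same records. In particular $K_4$ needs three sensors, so Theorem 4.3 is sharp on the sphere.

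The complete graph $K_6$ triangulates the projective plane. Attach $\gamma$ copies of it, by connected sums, along disjoint faces of a triangulated sphere. The three new nodes of each copy are interchangeable, so this polyhedral map needs at least $2\gamma$ sensors. Using $\gamma/2$ copies of the triangulation $K_7$ of the torus, we likewise need $3\gamma/2$ sensors on the orientable surface. Thus Theorem 4.3 is sharp within a factor $6$ on every closed surface.

The polyhedral assumption cannot be replaced by 3-connectivity. For even $n\ge4$, take the nodes $(i,j)\in\mathbb Z_n\times\mathbb Z_4$ with $i+j$ even, and join $(i,j)$ to $(i+1,j\pm1)$. This graph is 4-connected and embeds in the torus. The two nodes with a given $i$ have the same neighbours, so at least $N/2$ sensors are needed.

## 6 Conclusion

For known smooth positive couplings, a known initial state and piecewise smooth signals, we characterized the observation sets that identify $r$ sources in every network on a given graph. A particular network may need fewer sensors, since the necessity of the condition concerns the whole class.

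For one source and at least two sensors, every failure comes from a joint or a twin pair. On polyhedral maps, this makes the worst-case number of sensors linear in the genus and independent of the size of the network.

We have not determined the best constant in Theorem 4.3. The estimate (6) uses up to $2N$ derivatives of the records, and a reconstruction method suited to noisy data remains to be found.

## Appendix

**Proof of Lemma 4.5.** We use induction on $\nu$, the case $\nu=0$ being trivial. Each frontier edge of a region has that region on exactly one side, so all degrees in a frontier are even.

Call a component of $\Sigma\setminus\bigcup_jR_j$ a *hole* of $R_i$ if it is an open disc whose frontier edges all lie in $\partial R_i$. A hole has at least three edges, and no more vertices than edges. Let $h_i$ be the total number of edges of the holes of $R_i$. Let $L_i$ be $R_i$ with its holes filled in, and let $\ell_i$ be the number of edges of $\partial L_i$. Filling a hole raises $\chi$ by one, so (8) gives

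$$
\chi(L_i)\le2-\frac{\ell_i+h_i}2+\frac{h_i}3=2-\frac{\ell_i}2-\frac{h_i}6. \tag{9}
$$

If some $L_i=\Sigma$, then $\nu=1$ and (9) gives $0<h_i\le6\gamma$. Hence $b+2\le8\gamma$. We may therefore assume that every $\partial L_i$ is nonempty.

Write $2k_{iv}$ for the degree of $v$ in $\partial L_i$. Call $v$ *shared* if it lies on $m_v\ge2$ of these frontiers. Let $\omega_i$ be the number of shared vertices of $\partial L_i$, plus the sum of $k_{iv}$ over its unshared vertices.

**Case 1: for some $i$, $\omega_i\le5$ and $\partial L_i$ is not the complete graph $K_5$.**

The graph $\partial L_i$ is simple, has even degrees and has at most five vertices. So it is a cycle, two triangles with a common vertex, or three triangles with a common edge. In each case it is connected, with $s\ge3$ vertices of degree two and $s'\ge0$ of degree four. A vertex of degree four occurs only when there are five vertices, and it is then shared because $\omega_i\le5$.

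Remove a thin open neighbourhood of $\partial L_i$ from $L_i$, leaving a compact surface $L'$. Since $\ell_i=s+2s'$, inequality (9) gives

$$
\chi(L')=\chi(L_i)-\chi(\partial L_i)=\chi(L_i)+s'\le2-\frac s2-\frac{h_i}6.
$$

The complement of $L'$ is connected because $\partial L_i$ is connected. Replace $L'$ by one disc for each of its boundary circles. We obtain a closed connected surface of Euler genus $\gamma-\delta$, where

$$
\delta\ge1-\chi(L')\ge\frac s2-1+\frac{h_i}6.
$$

As $\delta$ is an integer, $\delta\ge1$. The other regions lie unchanged in the new surface, and we take the union of their frontiers as the new graph $H$. Dropping $R_i$ lowers $b+2\nu$ by at most

$$
s+h_i+2\le6\delta+8-2s\le8\delta.
$$

The induction hypothesis completes this case.

**Case 2: for every $i$, either $\omega_i\ge6$, or $\partial L_i=K_5$ with all five vertices shared.**

Let $e$ be the number of edges common to two frontiers $\partial L_i$. Let $d$ be the number of discs among the components of $\Sigma\setminus\bigcup_iL_i$. The other components have $\chi\le0$, so

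$$
2-\gamma\le\sum_i\chi(L_i)-\sum_{v\text{ shared}}(m_v-1)+e+d. \tag{10}
$$

Around a shared vertex $v$, the sets $L_i$ occupy $\sum_ik_{iv}$ sectors. These are separated by equally many gaps, where a gap may reduce to a common edge. Each common edge accounts for two gaps. Each of the $d$ discs accounts for at least two: it is not a hole, so its boundary walk passes from one frontier to another at least twice. Therefore

$$
e+d\le\frac12\sum_{v\text{ shared}}\sum_ik_{iv}.
$$

Insert this in (10), and use $m_v-1\ge m_v/2$ and then (9). We get

$$
2-\gamma\le\sum_i\Big(\chi(L_i)+\frac{\ell_i-\omega_i}2\Big)\le-\sum_i\kappa_i,
\qquad\text{where}\quad\kappa_i=\frac{\omega_i}2-2+\frac{h_i}6.
$$

Now charge to each $i$ the amount $h_i+2$, plus $1$ for each unshared vertex of $\partial L_i$ and $\frac12$ for each shared one. The total charge is at least $b+2\nu$. If $\omega_i\ge6$, the charge of $i$ is at most $\omega_i+h_i+2\le9\kappa_i$. Otherwise $\omega_i=5$ and the charge is $\frac92+h_i\le9\kappa_i$. Hence

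$$
b+2\nu\le9\sum_i\kappa_i\le9(\gamma-2)\le9\gamma.\qquad■
$$
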